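# NONLINEAR DUALITY AND THE CLARKE–LEDYAEV INEQUALITY AS SEARCH PROBLEMS: FREGE COMPLETENESS FROM DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Mean value inequality, Fenchel duality, total search problem, Frege system.

## 1. INTRODUCTION

In this paper we ask how hard it is to find the points provided by the following two theorems. We state both for continuously differentiable functions $f$ and $\theta$.

**THEOREM 1** [1]. Let $X,Y\subset\mathbb R^m$ be nonempty, compact and convex, with $f\le\alpha$ on $X$ and $f\ge\beta$ on $Y$. Then some $z$ in $\operatorname{conv}(X\cup Y)$ satisfies
$$\langle\nabla f(z),y-x\rangle\ge\beta-\alpha\qquad\text{for all }x\in X,\ y\in Y.\tag{1}$$

**THEOREM 2** [2]. Let $\phi,\psi$ be closed proper convex functions with domains in a compact convex set $C\subset\mathbb R^m$, and suppose $\phi\ge\theta\ge-\psi$. Put $\pi(p)=\phi^*(p)+\psi^*(-p)$. Then some $c$ in $C$ satisfies
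$$\pi(\nabla\theta(c))\le0.\tag{2}$$

Lewis and Ralph [2] derived each theorem from the other and gave an elementary proof for $m=1$. For larger $m$ they saw nothing simpler than the argument of [1], which combines a control system with a fixed point theorem. Later versions appear in [3, 4]. We show that the difficulty is intrinsic, and locate the dimension in which it reaches full strength.

The theorems define search problems $\mathrm{MVI}_m$ and $\mathrm{DUAL}_m$, as follows.

- The sets $X$ and $Y$ are convex hulls of listed rational points.
- The functions $\phi$ and $\psi$ are the largest convex functions with $\phi(y_j)\le b_j$ and $\psi(x_i)\le a_i$, for listed rational data, and $C=\operatorname{conv}\{x_i,y_j\}$.
- As in [5], $f$ or $\theta$ is given on $\mathbb R^m$ by a program evaluating it and its gradient to any requested number of bits. The running time is bounded by a fixed, sufficiently large polynomial in the lengths of the instance and the query.
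- Rationals $L$ and $\varepsilon\in(0,1)$ are given *in binary*.

We are promised that the hypotheses of the theorem hold, and that the gradient is bounded by $L$ and is $L$-Lipschitz. The task is to find a rational point satisfying the conclusion to within $\varepsilon$.

Reductions are polynomial-time and many-one. They are *black-box* if they remain valid when the input programs are replaced by oracles. All the reductions we construct are black-box.

In the *Frege consistency problem*, a circuit describes an exponentially long propositional Frege proof of a contradiction, and one must locate an error in it. Beckmann and Buss [6] proved this problem complete for the NP search problems that are provably total in $U^1_2$, the theory of polynomial-space reasoning. Let $\mathcal F$ be the class of problems reducible to it.

**THEOREM 3.** The following statements hold for both $\mathrm{MVI}_m$ and $\mathrm{DUAL}_m$.

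(a) For $m=1$ the problem is solvable in polynomial time.

(b) For $m=2$ it is PLS-hard. Under black-box reductions it is not PPA-hard, and hence not $\mathcal F$-hard.

(c) For every $m\ge3$, and also when $m$ is part of the input, it is $\mathcal F$-complete.

Here PLS, PPAD, PPA and PPP are the classes of local search, Brouwer's theorem, the parity argument and the pigeonhole principle [7, 8].

**COROLLARY 4.** For $m\ge3$, both problems are hard for each of PLS, PPAD, PPA and PPP, and have no black-box reduction to any of these classes.

Thus no efficient black-box construction obtains the mean value point from a local minimization, or from Brouwer's theorem in polynomially many variables. Integer factoring has a randomized reduction to $\mathrm{MVI}_3$, by [9].

Hardness already holds on a fixed tetrahedron. Let $f(x,y,t)$ be a $C^2$ function, equal to $0$ on $X$ and $1$ on $Y$, where
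$$X=[-1,1]\times\{0\}\times\{0\},\qquad Y=\{0\}\times[-1,1]\times\{1\}.\tag{3}$$
Theorem 1 gives a point with $f_t\ge|f_x|+|f_y|+1$. We show that it is $\mathcal F$-hard to find one with $f_t>|f_x|+|f_y|$.

The closest published results in continuous optimization stay within the classical classes. Finding approximate stationary points is PLS-complete for bounded functions [5], complete for PPAD $\cap$ PLS on a box [10], and PPAD-complete for min-max problems on boxes [11]. The published $\mathcal F$-complete problems that we know of concern proofs or labellings of graphs [6, 12, 13]. We leave open the exact class of the planar problem.

We first dispose of the easy points. The equivalence in [2] gives reductions
$$\mathrm{MVI}_m\le\mathrm{DUAL}_m\le\mathrm{MVI}_{m+1}.\tag{4}$$
For the first, take $\theta=f$, with $\phi=\alpha$ on $X$ and $\psi=-\beta$ on $Y$. For the second, take $f(z,t)=t-\theta(z)$, $X=\operatorname{conv}\{(x_i,-a_i)\}$, $Y=\operatorname{conv}\{(y_j,b_j)\}$ and $\alpha=\beta=0$.

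If $m=1$, the set $\{\pi\le0\}$ is a nonempty interval with ends $u_-\le u_+$. If $u_+$ is finite, it equals $(a_i+b_j)/(y_j-x_i)$ for some $y_j>x_i$, so it bounds a difference quotient of $\theta$ from above. Repeatedly keeping the half-interval with the smaller quotient finds a point where $\theta'\le u_+$, up to an exponentially small error. Likewise we find a point where $\theta'\ge u_-$. If an end is infinite, any point will do. Bisection between the two points proves (a).

If $|f|\le B$ on $\mathbb R^2$, let $X=Y$ be the $\ell^1$ ball of radius $R$, and let $\alpha=-\beta=B$. A solution satisfies $\|\nabla f(z)\|_\infty\le(B+1)/R$. So the PLS-hardness in (b) follows from [5, theorem 3.1].

## 2. THE CLASS $\mathcal F$

We use a description of $\mathcal F$ in the spirit of the game of Pudlák and Buss [14].

A *recursion* attaches to each input a set of *cells*, whose names and contents have polynomial length. Each cell has a polynomially bounded *rank*, and a *rule* computing its content from those of cells of smaller rank. Ranks and rules are computed in polynomial time. A *table* assigns arbitrary contents to the cells, and a *fault* is a cell violating its rule. An *auditor* for a search problem is a polynomial-time algorithm which, given an instance and oracle access to any table, returns a solution or a fault.

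The next result is essentially contained in [6, 13].

**PROPOSITION 5.** A problem lies in $\mathcal F$ if and only if it has an auditor for some recursion.

*Proof.* By induction on rank, $U^1_2$ proves that a table without faults exists. It therefore proves that there is a consistent list of answers on which a given auditor, followed by a check of any cell it reports, exposes no fault. Every such list yields a solution, so [6] applies.

Conversely, suppose $U^1_2$ proves an NP search problem total. The witnessing theorem of [13] gives a polynomial-space machine for which $S^1_2$ proves the following: if a set encodes the machine's complete computation, then its output is a solution. By the relativized witnessing theorem for $S^1_2$ [15], a polynomial-time algorithm with access to any alleged computation finds a solution or a defect. Taking the machine to be clocked, we can pass from a defect to an incorrect step by bisection.

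Introduce cells $D_j(c)$, where $c$ is a configuration. The rules say that $D_0(c)$ is the successor of $c$ and that $D_{j+1}(c)=D_j(D_j(c))$. Define the configuration at time $t$ by applying to the initial one the maps $D_j$ given by the binary digits of $t$, highest first. If the step from $t$ to $t+1$ is incorrect, one of the polynomially many rules involved in the carry is violated. ■

Let $a(u)$, for $u\in\{0,1\}^k$, be integers or residues modulo 2, computed in polynomial time from the table. We *tabulate* $\sum_ua(u)$ by adding a cell for each prefix of $u$. The cell of a full string must hold $a(u)$. Any other must hold the sum for its two extensions.

**LEMMA 6.** An auditor can do the following.

(i) If a linear equation, or an integer linear inequality, between polynomially many tabulated sums over the same range fails, find a fault or an index at which it fails for the summands.

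(ii) If $a$ vanishes off a known list of polynomial length and its tabulated sum is wrong, find a fault.

(iii) If the two tabulated iterated sums of $a(u,v)$ differ, find a fault.

*Proof.* For (i) and (ii), descend through the prefixes, keeping one at which the relation fails.

For (iii), use cells $A(p,q)$ and $B(p,q)$ for pairs of prefixes. The rule for $A$ extends $p$ whenever possible, and that for $B$ extends $q$ whenever possible. If $A(p,q)\ne A(p,q0)+A(p,q1)$, descent in $p$ exposes a fault. So, unless a fault is found, a discrepancy between $A$ and $B$ passes to a longer $q$, and then to a longer $p$. It ends at full strings, where the two rules agree. ■

We can therefore tabulate products of exponentially large matrices. Unless it finds a fault, the auditor may use associativity, trace a difference between two products to a difference between factors, and trace a nonzero entry to a nonzero term.

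*Proof of corollary 4 from theorem 3(c).* For PLS, tabulate the cheapest string with each prefix. If the overall winner has a cheaper neighbour, there is a fault along the prefixes of that neighbour.

For PPA, apply (iii) modulo 2 to the upper triangle of the adjacency matrix of a graph of degree at most two. The degrees have even sum, so (i) and (ii) find a second vertex of odd degree.

For PPP, apply (iii) to the incidence matrix of a map of $\{0,1\}^k$ to itself. The fibre sizes sum to $2^k$, so (i) and (ii) find a preimage of zero or a collision.

Since PPAD $\subset$ PPA, all four classes lie in $\mathcal F$. The last assertion follows from the black-box separations PPA $\not\subset$ PPP and PPP $\not\subset$ PPA [16], and PPAD $\not\subset$ PLS [17]. ■

## 3. HARDNESS IN DIMENSION THREE

Fix a problem with an auditor. We turn the auditor into a sequence of formulas, draw the formulas in the plane, and use the third coordinate as time.

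Write $[A,U,V]$ for "if $A$ then $U$ else $V$". Replace each bit of each rule by its decision tree, with a new cell for every node. Ranks remain polynomial, and following the tree from an old fault exposes a new one. Thus we may assume that every rule is $0$, $1$ or $[v_1,v_2,v_3]$.

*Terms* are built from $0$, $1$ and variables by this operation. Let $\langle v\rangle$ be the closed term obtained by unfolding the rules below the cell $v$. We store terms as acyclic graphs, with shared subterms, whose leaves may name cells. A *move* passes in either direction between closed terms
$$E([c,U_1,U_0])\quad\text{and}\quad E(U_c),\qquad c\in\{0,1\}.$$
Here $E(p)$ may contain $p$ any number of times, including none.

A sequence of terms is *explicit* if it has known, at most exponential length, and its $j$th term and the data of its $j$th step are computable in polynomial time. Write $T\sim T'$ if an explicit sequence of moves joins $T$ to $T'$.

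**LEMMA 7.** Let $G$ and $G'$ be terms of polynomial size defining the same Boolean function. Then, uniformly in all the data,
$$G(\langle v_1\rangle,\dots,\langle v_k\rangle)\sim G'(\langle v_1\rangle,\dots,\langle v_k\rangle).$$

*Proof.* For a stored term $J(p)$, put $\hat J(p)=[p,J(1),J(0)]$. We first derive Shannon's expansion
$$J(\langle v\rangle)\sim\hat J(\langle v\rangle)\tag{5}$$
by induction on the rank $r$ of $v$. For a constant it is one move. Otherwise let $\langle v\rangle=[A,A_1,A_0]$. Then
$$J(\langle v\rangle)\sim[A,J(A_1),J(A_0)]\sim[A,\hat J(A_1),\hat J(A_0)]\sim\hat J(\langle v\rangle).$$
The first relation is (5) for $A$ and $J([p,A_1,A_0])$, followed by two moves. The third is the same construction for $\hat J$, reversed. The second uses (5) for $A_1$ and $A_0$.

There are four recursive calls and four further moves, so we can pad the length to $8^r$. Locating a step requires following one call at each level. Substitution for $p$ copies only the nodes having $p$ below them, and their number grows by at most a constant per level. Hence all stored terms have polynomial size, and the sequence is explicit.

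Now use induction on $k$. For $k=0$, evaluate both terms from the bottom up. For $k>0$, expand in $\langle v_1\rangle$ by (5), apply the inductive hypothesis in both branches, and reverse the expansion. Again, locating a step follows one call per level. ■

**LEMMA 8.** For each instance there is an explicit sequence $1=T_0,\dots,T_N=0$ in which each step is a move or is *marked*. A solution can be computed in polynomial time from the index of any marked step.

*Proof.* We may assume that the auditor never repeats a query, and that it reads a cell and the inputs of its rule before reporting it. For a list $w$ of answers, let $A_w$ be the term of the next cell queried. Put
$$K_\emptyset=1,\qquad K_{w1}=[A_w,K_w,0],\qquad K_{w0}=[A_w,0,K_w].$$
We join $K_w$ to $0$ by downward induction on $w$.

If the auditor stops with a solution, use one marked step. Suppose it stops with a fault $v$. Replace $\langle v\rangle$ in $K_w$ by its rule, and regard the other queried cells as variables. The resulting term is identically zero, so lemma 7 applies.

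Otherwise lemma 7 gives $K_w\sim[A_w,K_{w1},K_{w0}]$. Reduce the two branches to $0$ in turn, and finish with $[A_w,0,0]\sim0$. Padding as before makes the sequence explicit. ■

We next draw terms as series-parallel switching networks. Let
$$Q=[-1,1]^2,\qquad S=\mathbb R\times[-1,1],\qquad B=\{(x,y)\in S:|x|\ge1\}.$$
For constants $b,c$, put $W^b(c)=S$ if $b=c$, and $W^b(c)=B$ otherwise. Let $e_1=\frac12$ and $e_0=-\frac12$. To form $W^b([A,U_1,U_0])$, add to $B$ the two rows $[-1,1]\times[e_c-\frac18,e_c+\frac18]$. Then, in row $c$,

- replace the square $(-\frac12,e_c)+\frac18Q$ by a scaled copy of $W^c(A)\cap Q$;
- replace the square $(\frac12,e_c)+\frac18Q$ by a scaled copy of $W^b(U_c)\cap Q$.

If these four squares are doubled about their centres, they remain disjoint and inside $Q$. In each doubled square we see a scaled copy of the part of the corresponding picture lying in $2Q$.

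A *slide* is a map of the plane that changes only one coordinate and is nondecreasing in that coordinate. We also require that it be computable in polynomial time, with displacement and Lipschitz constant bounded by absolute constants.

**LEMMA 9.** For a move from $T$ to $T'$, a composition of two slides maps $W^1(T)$ into $W^1(T')$.

*Proof.* First let $E(p)=p$, and consider either superscript $b$. Let $\kappa$ equal $1$ on $[-1,1]$ and $0$ outside $(-2,2)$, and be affine in between. For $e=\pm\frac12$, define two nondecreasing functions.

- The function $\lambda_e(s)$ equals $e+s/8$ on $[-1,1]$ and $s$ outside $(-2,2)$, and is affine in between.
- The function $\nu_e(s)$ equals $8(s-e)$, truncated to $[-1,1]$, for $|s|\le1$, and equals $s$ otherwise.

Put $e=e_c$. To pass from $U_c$ to $[c,U_1,U_0]$, apply in turn
$$x\mapsto x+\kappa(y)(\lambda_{1/2}(x)-x),\qquad y\mapsto y+\kappa(x)(\lambda_e(y)-y).$$
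This scales $Q$ onto the right square of row $c$. It sends $B$ into the union of $B$, the vertical sides of that square, and the rest of row $c$. The left square of this row is full, so the inclusion holds.

For the reverse move, apply in turn
$$x\mapsto x+\kappa(8(y-e))(\nu_{1/2}(x)-x)+\kappa(8(y+e))(\nu_{-1/2}(x)-x),$$
$$y\mapsto y+\kappa(x)(\nu_e(y)-y).$$
Row $1-c$ has no points with $|x+\frac12|<\frac18$, so the first slide sends it into $B$. It does the same to row $c$ outside its right square. Both slides map $B$ into $B$, and together they scale that square onto $Q$.

All four slides are the identity outside the interior of $2Q$. For general $E$, the occurrences of $p$ give disjoint doubled squares, outside which the two pictures agree. Use scaled copies of the slides in all of them at once. Descent through $E$ finds the square, if any, that contains a given point. ■

*Proof of hardness in theorem 3(c).* Put $W_j=W^1(T_j)$. Let $d$ be a polynomial bound for the depths of the $T_j$, and let $\gamma=8^{-d}$. Each $W_j$ is a union of closed squares of the grid $\gamma\mathbb Z^2$, and membership is decidable in polynomial time. We measure distances in the maximum norm.

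Let $\vartheta$ collapse each interval $[k\gamma-\gamma/4,k\gamma+\gamma/4]$ to $k\gamma$, and be affine between these intervals. Applying $\vartheta$ to the two coordinates maps the $\gamma/4$-neighbourhood of $W_j$ into $W_j$. Hence, if step $j$ is a move, four slides map this neighbourhood into $W_{j+1}$.

We now smooth the construction. Let $\chi(s)=6s^5-15s^4+10s^3$ on $[0,1]$, and let $\delta\le\gamma/16$ be a small absolute multiple of $\gamma$. For a function $u$, let $\tilde u$ be its interpolant on $\delta\mathbb Z^2$ with weights $1-\chi$ and $\chi$ in each variable. It is $C^2$, and it inherits monotonicity in either variable. If $u$ has Lipschitz constant $O(1)$, then $\tilde u-u=O(\delta)$ and $\nabla\tilde u=O(1)$.

Replace a slide $x\mapsto u(x,y)$ by
$$x\mapsto x+s(1-\delta)(\tilde u(x,y)-x),\qquad0\le s\le1,$$
and treat vertical slides likewise. The derivative in the moving coordinate is at least $\delta$. Let $\Phi_{j,s}$ be the composition of the four resulting maps, or the identity if step $j$ is marked. Then $\Phi_{j,0}$ is the identity, and
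$$\|(D\Phi_{j,s})^{-1}\partial_s\Phi_{j,s}\|=O(\delta^{-4}).\tag{6}$$

Let $g_j$ be the interpolant of the function equal to $0$ within distance $\gamma/8$ of $W_j$ and to $1$ elsewhere. Then $g_j=0$ within $\gamma/16$ of $W_j$, and $g_j=1$ beyond $\gamma/4$. For a move, $\Phi_{j,1}$ is within $O(\delta)$ of the original composition of slides. Taking $\delta/\gamma$ small enough gives
$$g_{j+1}\circ\Phi_{j,1}\le g_j.\tag{7}$$

For $0\le s\le1$ define
$$f(\cdot,2j+s)=(1-\chi(s))\,g_j+\chi(s)\,g_{j+1}\circ\Phi_{j,1},$$
$$f(\cdot,2j+1+s)=g_{j+1}\circ\Phi_{j,1-\chi(s)}.$$
Extend $f$ by $g_0$ for $t\le0$ and by $g_N$ for $t\ge2N$. It is $C^2$, its first two derivatives are exponentially bounded, and it and its gradient can be evaluated exactly in polynomial time.

On an interval of the first kind, (7) gives $f_t\le0$ unless the step is marked. On an interval of the second kind, (6) gives $|f_t|\le K(|f_x|+|f_y|)$ with $K=O(\delta^{-4})$.

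Now replace $f$ by $f(2NKx,2NKy,2Nt)$. Since $W_0=S$ and $W_N=B$, this function equals $0$ and $1$ on the respective segments (3). It satisfies $f_t\le|f_x|+|f_y|$ except during marked steps. Take $\alpha=0$, $\beta=1$ and $\varepsilon=\frac12$. The last coordinate of any solution of $\mathrm{MVI}_3$ identifies a marked step, and so solves the original problem. The other cases follow from (4). ■

## 4. THE UPPER BOUND

By (4), it suffices to audit MVI with $m$ part of the input. We discretize the control system of [1], subdividing after each time step, and then audit the parity proof of Sperner's lemma.

Let $X=\operatorname{conv}\{x_0,\dots,x_k\}$, $Y=\operatorname{conv}\{y_0,\dots,y_l\}$ and $n=k+l+2$. Give $\mathbb R^n$ the $\ell^1$ norm, and let $\Lambda$ be its standard simplex. For $s=(u,v)$ put
$$z(s)=\sum u_ix_i+\sum v_jy_j,\qquad F(s)=f(z(s))-\alpha-(\beta-\alpha-\varepsilon/2)\sum v_j.$$
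Then $F\le0$ on the face $v=0$ of $\Lambda$, and $F\ge\varepsilon/2$ on the face $u=0$. Compute a Lipschitz constant $K\ge1$ for both $F$ and $F'$.

Let $d_{ij}$ be the direction that lowers $u_i$ and raises $v_j$ at unit rate. For $s\in\Lambda$, compute all the numbers $F'(s)d_{ij}$ to within $\varepsilon/8$, and let $d(s)$ give the least result. If this result is at least $-\varepsilon/4$, then $z(s)$ is a solution. Otherwise $F'(s)d(s)\le0$.

Put $N=\lceil200Kn^2/\varepsilon\rceil$, $h=1/N$ and $D=7nh$. For an integer $t$ with $-2N\le t<N$, write $\tau=h\max(t,0)$. A *state* at time $t$ is a point of $h^2\mathbb Z^n$ with
$$\textstyle\sum u_i=1-\tau,\qquad\sum v_j=\tau,\qquad-\tau\le u_i\le1,\qquad v\ge0.$$

For a nonempty multiset $\sigma$ of states at time $t<N-1$, define a state $\mu(\sigma)$ at time $t+1$ as follows. Round the coordinates of the average of $\sigma$ to adjacent multiples of $h^2$, preserving both sums, to obtain $s'$. If $t<0$, put $\mu(\sigma)=s'$. Otherwise put $\mu(\sigma)=s'+h\,d(s'')$, where $s''\in\Lambda$ is the normalized positive part of $s'$.

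The *children* of $\sigma$ are the multisets $\{\mu(\sigma_1),\mu(\sigma_2),\dots,\mu(\sigma)\}$, where $\sigma_1\subset\sigma_2\subset\dots\subset\sigma$ and $|\sigma_j|=j$. We say that $\sigma$ *omits* $i$ if $u_i\le0$ for all its members. Children inherit this property.

Let $\tilde F$ be a computed approximation to $F$ with error at most $Kh^2$. A multiset of $k+1$ states at time $t$ is *good* if

- its diameter is at most $D+h\max(-t,0)$; and
- when $t\ge0$, either it omits some index or $\tilde F\le64(t+1)Kn^2h^2$ at all its members.

Let $\Delta_j$ consist of the unit vectors for $u_0,\dots,u_j$ at time $-2N$, with $\Delta_{-1}=\emptyset$. Then $\Delta_k$ is good. At time $N-1$ we have $\sum u_i=h$, so we may *colour* each state by the least $i$ with $u_i>0$.

**LEMMA 10.** A good multiset with a child that is not good yields a solution. No good multiset at time $N-1$ has all $k+1$ colours.

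*Proof.* Each value of $\mu$ lies within $3h$ of the corresponding average. So a child of $\sigma$ has diameter at most $\frac k{k+1}\operatorname{diam}\sigma+6h$, and the diameter condition is inherited. The second condition is automatic at time $0$, and is inherited if $\sigma$ omits an index.

Suppose that $t\ge0$ and no index is omitted. Then all coordinates in $\sigma$ are at least $-D$, so $\|s'-s''\|\le2nD$. Unless one of the points $s''$ used for the child gives a solution, every member of the child satisfies
$$F\le\max_\sigma F+\tfrac12KD^2+Knh^2+4KnDh+2Kh^2\le\max_\sigma F+60Kn^2h^2.$$
The four errors come from averaging, rounding, replacing $s'$ by $s''$, and the Taylor remainder. Hence the child is good.

A good final multiset with all colours omits no index, so its members satisfy $F\le65Kn^2h$. They lie within $16n^2h$ of the face $u=0$, so they also satisfy $F\ge\varepsilon/2-16Kn^2h$. This contradicts the choice of $N$. ■

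*Proof of membership in theorem 3(c).* We work with linear combinations, modulo 2, of multisets of at most $k+1$ states, including the empty one. Let $\partial$ delete one member in all possible ways.

Split the step from $t$ to $t+1$ into stages $j=k+1,\dots,1$. Stage $j$ acts on multisets of states at times $t$ (old) and $t+1$ (new), with at most $j$ old members. It fixes those with fewer than $j$. If the old part $\sigma$ has exactly $j$ members, it forms the sum of the $j$ multisets obtained by replacing one old member by $\mu(\sigma)$.

Together, the stages lead from a multiset to its children. Each stage commutes with $\partial$, because the terms in which one old member is replaced and another deleted cancel in pairs. The columns of all these matrices are explicit and sparse.

Tabulate the product $M$ of all stages in a balanced bracketing, multiplying the stages of each step first. The ranks are polynomial. Descent through the bracketing, with lemma 6, gives two procedures.

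- If an entry of $\partial M$ differs from that of $M\partial$, or if $M(\emptyset,\emptyset)\ne1$, the auditor finds a fault.
- Suppose $\sigma'$ occurs in $M\sigma$, and a polynomial-time property holds for $\sigma$ but not for $\sigma'$. Then the auditor finds a fault, or a multiset with the property and a child without it.

Let $\omega_j$ be the functional counting the final multisets with exactly one member of each colour $0,\dots,j$ and no others. Unless the auditor finds a fault,
$$\omega_jM\Delta_j=\omega_{j-1}\partial M\Delta_j=\omega_{j-1}M\partial\Delta_j=\omega_{j-1}M\Delta_{j-1}\qquad(0\le j\le k).$$
For the first equality, $\Delta_j$ omits every $i>j$, and $\omega_j=\omega_{j-1}\partial$ on multisets with colours in $\{0,\dots,j\}$. For the last, each facet of $\Delta_j$ other than $\Delta_{j-1}$ omits some $i<j$. In both cases, a multiset with a forbidden colour leads to a fault by the second procedure.

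Hence $\omega_kM\Delta_k=1$, and the auditor finds a multiset with all colours in $M\Delta_k$. By lemma 10 it is not good. The second procedure, applied to goodness, and lemma 10 now give a solution. ■

## 5. THE PLANE

It remains to prove the negative statement in theorem 3(b). We give a proof of the planar duality theorem that uses only minimization, induction and the pigeonhole principle.

We need the following theorem of Beame and Pitassi [18]. For each fixed depth, Frege proofs that a set of odd size $k$ has no perfect matching have size $\exp(k^{\Omega(1)})$. This holds even if all substitution instances of the pigeonhole principle are allowed as axioms.

Suppose that $\mathrm{DUAL}_2$ admits a black-box reduction from the PPA problem of finding a defect in an alleged perfect matching on $2^q+1$ points. We shall refute the existence of such a matching in constant depth and size $2^{\operatorname{poly}(q)}$, contradicting [18].

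Call a number *small* if it is polynomially bounded in $q$. Call a set or function *definable* if constant-depth formulas of size $2^{\operatorname{poly}(q)}$ describe it in terms of the matching. All objects below range over sets of that size. Our refutation may use induction and minimization for definable properties. By listing cases, it may also use any valid statement decided by a small number of queries.

For counting, write $|A|\preceq|B|$ if there is a definable injection $A\sqcup E\to B\sqcup E$ for some definable $E$. Such inequalities can be chained, cancelled, and summed over definable families. They include all true inequalities between small sets. The pigeonhole principle refutes $1\preceq0$. Equalities between long sums below mean $\preceq$ in both directions.

*Normalization.* By splitting into cases, fix the numerical data of the instance. A solution would decode to a defect, so no point of a fine rational net of $C$ is a solution. Thus $\pi(\nabla\theta)>\varepsilon/2$ near $C$.

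Enlarge $C$ slightly to a polygon with interior, and add its vertices, with large values, to the data for $\phi$ and $\psi$. This preserves $\phi\ge\theta\ge-\psi$, by the Lipschitz regularization of [2, proposition 3], and can only increase $\pi$. Then add $\varepsilon/8$ to both functions. Now $U=\{\pi\le0\}$ is a bounded polygon, and it has interior by Fenchel duality. Near $C$, the distance from $\nabla\theta$ to $U$ is at least $2^{-\operatorname{poly}(q)}$.

Take a rectangle $Q$ containing $C$ in its interior. Replace $\theta$ by the piecewise affine interpolant of accurate values on a fine triangular grid of $Q$. Then $\phi>\theta>-\psi$ on $C$, and each point of $C$ has a direction $w$ such that, near that point,
$$\theta-\langle p,\cdot\rangle\ \text{ increases strictly along }w\ \text{ for every }p\in U.\tag{8}$$
Each instance of these facts involves a few adjacent triangles and the decoding of one net point. It is therefore provable by listing cases. We use nothing else about the reduction.

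Let $p_1,\dots,p_n$ be the vertices of $U$ in cyclic order, and put
$$\ell_i(z)=\langle p_i,z\rangle-\phi^*(p_i),\qquad\ell^+=\max_i\ell_i,\qquad\ell^-=\min_i\ell_i.$$
On each edge of $U$, the function $\phi^*=-\psi^*(-\,\cdot)$ is both convex and concave, hence affine.

**LEMMA 11.** (i) The sets $R_i=\{z\in Q:\ell_i(z)=\ell^+(z)\}$ satisfy $R_i\cap R_{i+1}\ne\emptyset$.

(ii) If the indices attaining $\ell^+(z)$ are not contained in an adjacent pair, then $\theta(z)<\ell^+(z)$.

(iii) If $z\notin C$, every set $\{i:\ell_i(z)\ge c\}$ is a cyclic interval.

Statements (i) and (ii) also hold for $\ell^-$, with the inequality reversed.

*Proof.* For (i), take a subgradient of $\phi^*$ at the midpoint of $[p_i,p_{i+1}]$.

For (ii), let $K\subset C$ be the set of $z$ for which $\langle\cdot,z\rangle-\phi^*$ attains its global maximum $\phi(z)$ in $U$. It is a finite union of polytopes. For $z\notin K$, the maximizers over $U$ lie in a single edge, and the maximum is $\ell^+(z)$. So the points in (ii) lie in $K$, and by continuity $\ell^+=\phi>\theta$ on the boundary of $K$. By (8), $\theta-\ell^+$ has no local maximum inside $K$. Maximizing it over $K$ proves (ii). The statements for $\ell^-$ are symmetric.

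For (iii), put $F(p)=\langle p,z\rangle-\phi^*(p)$ and $G(p)=\langle p,z\rangle+\psi^*(-p)$. These agree on the boundary of $U$. Separating $z$ from $C$ gives a direction $v$ along which both increase. If (iii) fails, there are crossing chords of $U$ with $F\ge c$ on the first and $G<c$ on the second.

Let $o$ be their intersection. After rescaling $v$, we can write $v=t(p'-o)-s(p-o)$. Here $p$ and $p'$ are suitable ends of the first and second chords, $s,t\ge0$, and $\max(s,t)=1$. Monotonicity gives $F\ge c>G$ at both $o+s(p-o)$ and $o+t(p'-o)$. One of these is a boundary point of $U$, a contradiction. ■

By (ii), $\ell^-<\ell^+$ on $Q$. Let $\bar\theta$ be $\theta$ truncated to $[\ell^-+\eta,\ell^+-\eta]$. Let $r(z)\ge1$ be the number of maximal cyclic intervals in $\{i:\bar\theta(z)\le\ell_i(z)\}$. For $\eta$ close enough to zero, lemma 11 and compactness give
$$\text{the closure of }\{r\ge2\}\text{ lies in }C,\text{ and }\bar\theta=\theta\text{ near it}.\tag{9}$$
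We can fix $\eta$ in advance, since only finitely many restrictions of $\theta$ to a grid triangle are possible.

Cut the grid along the zero sets of $\theta-\ell_i$ and $\ell_i-\ell_j$, and of these functions shifted by $\pm\eta$. Then cut along the vertical lines through all vertices. In this section, *cells* are the resulting vertices, open edges and open faces. Each is incident to a small number of others. Put $h=\theta-\langle p,\cdot\rangle$ for a generic $p\in U$, so that $h$ is constant on no edge.

**LEMMA 12.** $\sum_e(-1)^{\dim e}r(e)=1$, where $e$ runs over all cells.

*Proof.* The sum of $(-1)^{\dim e}$ is $1$ on each vertical line and $-1$ on each open slab between consecutive lines, so its total is $1$. It remains to show that the alternating sum of $r-1$ vanishes.

Assign each cell to the vertex of its closure where $h$ is greatest, and consider the cells assigned to $v$. We may suppose that $r\ge2$ on one of them. Then (8) and (9) give a direction $w$, which we take parallel to no edge at $v$.

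Near $v$, the set $\{h<h(v)\}$ is an open sector containing $-w$ but not $w$. The assigned cells are $v$, the edges in this sector, and the faces between consecutive ones. A sufficiently short step along $-w$ does not change $r$. So each of these edges has the same $r$ as the next face towards $-w$, and $v$ has the same $r$ as the face containing $-w$. The terms cancel, whether the edges lie on one side of $-w$ or on both. ■

We now pass to the double cover of the cycle of indices. A *node* is a pair $(e,i)$ with $i\in\mathbb Z/2n\mathbb Z$, where $\ell_{i+n}=\ell_i$. It is *white* if $\bar\theta\le\ell_i$ on $e$, and *black* otherwise. Two nodes are adjacent if they have the same cell and consecutive indices, or the same index and incident cells.

A *column* is one of the vertical lines or open slabs. Its nodes form a cylindrical array, with one row for each of its cells $e_1,e_2,\dots$, listed upwards. Let $a$ and $b$ be the numbers of white and black components in this array. Here the black nodes of the first row count as mutually adjacent, and so do those of the last row.

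**LEMMA 13.** The components of a column are definable, and
$$2\sum_j(-1)^{j-1}r(e_j)=a-b+1.\tag{10}$$

*Proof.* A column splits into a small number of blocks, in each of which the weak order of the $\ell_i$ is fixed. Within a block, the white sets of the rows are nested.

From a white node, move along its vertical white run to a row with the largest white set. Then move along the white arc of that row to an index with the largest $\ell_i$. After $O(n)$ repetitions, neither move gives an improvement. No white path in the block can then leave the product of the current run and arc. In particular, two such terminal nodes joined by a white path are joined by two straight moves.

So paths within a block can be shortened to $O(n)$ straight moves. A path in the column need visit each node on a block boundary at most once. Hence being joined by a fixed small number of straight moves is provably transitive, and it defines the white components. The same argument applies to black nodes, and to initial parts of the column.

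Whiteness is a closed condition, so each white arc of an even row lies in a white arc of either neighbouring row. Regard the arcs of odd rows as vertices and those of even rows as edges. Capping the cylinder gives a graph on the sphere with $a$ components and $b$ faces. Thus (10) is Euler's formula.

To obtain (10) in the sense of $\preceq$, add the rows two at a time. Represent by its first node each white component, and each black component not meeting the current row. The *pattern* of the current row records its colours and its connections through the rows so far. It consists of a small number of definable bits.

The pattern and the two new rows determine the next pattern and the increments of both sides of (10). By induction, every pattern arises in some actual array of the kind just described, so Euler's formula shows that the increments agree. Each step changes only a small number of representatives, so these equalities can be summed. ■

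*Proof of the negative statement in theorem 3(b).* We rank the white nodes so that all but one have a white path of small length to a node of lower rank.

The nodes $(e,i)$ with $e\subset R_i$ come first. By lemma 11(i), $R_i$ has an extreme point in $R_{i+1}$. Choose an affine function minimized over $R_i$ only at that point. Order these nodes by decreasing $i\in\{1,\dots,2n\}$, then by the minimum of this function on the closure of $e$, and then by $\dim e$. Convexity of $R_i$ gives the required paths.

Order the remaining white nodes $(e,i)$ by the minimum of $h$ on the closure of $e$. If $r(e)=1$, the white arc containing $i$ contains a node of the first kind. If $r(e)\ge2$, let $v$ be the vertex where the minimum is attained. By (8) and (9), the cells at $v$ that are white at index $i$ are connected. They include the face entered along $-w$, whose node has lower rank.

Black nodes are ranked in the same way, using $\ell^-$, $-h$ and the direction $w$.

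For each colour, form the Reeb graph whose vertices are the components of all columns. Join two components when they contain adjacent nodes, and give each the least rank of its nodes. For a vertex $u$, minimize the pair $(\operatorname{rank}u',\operatorname{dist}(u,u'))$ lexicographically over vertices $u'$ within the small distance above. Every vertex but one has a neighbour for which this minimum is lower. Sending it to the joining edge is a definable injection, so
$$\#\text{vertices}\preceq\#\text{edges}+1.$$

Since whiteness is closed, a white component of a slab is joined to just one component on each side. Since blackness is open, the same holds for a black component of a line, and the two outer lines have only one side. Therefore
$$\sum_{\rm lines}a-\sum_{\rm slabs}a\preceq1,\qquad\sum_{\rm slabs}b-\sum_{\rm lines}b\preceq-1.$$
There is one more line than there are slabs, so lemmas 12 and 13 give
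$$2=\sum_{\rm lines}(a-b+1)-\sum_{\rm slabs}(a-b+1)\preceq1.$$
This violates the pigeonhole principle and completes the refutation forbidden by [18]. Hence there is no such reduction to $\mathrm{DUAL}_2$, and by (4) there is none to $\mathrm{MVI}_2$. ■
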